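\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pol}{\bm{\pi}}

\title{Exploratory Utility Maximization with Tsallis Entropy:\\ A Short Proof by a Moment Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Merton's problem with utility $w^p/p$ for an investor who randomizes her portfolio and earns Tsallis entropy at temperature $\gamma w^p$. For the entropy indices $\beta=1$ and $\beta=3$, Chen and Gu determined when the value is finite and found the optimal policy, which is Gaussian in the first case and semicircular in the second. We give a short proof of these results. Under every admissible policy, the $p$-th moment of wealth satisfies a linear differential equation. The product rule then reduces the control problem to maximizing a concave function of one real variable. The proof needs no dynamic programming principle, no partial differential equation and no classification of parameter regimes. It applies without change to every $\beta\geq1$, shows that the optimal policy is unique, and expresses the critical horizon as a single integral.
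\end{abstract}

\noindent\emph{Key words: Exploratory control; Power utility; Tsallis entropy; Well-posedness; Moment equation}

\section{Introduction}\label{sec:intro}

Merton \cite{merton} showed that an investor with constant relative risk aversion in a Black--Scholes market should keep a fixed fraction of her wealth in the stock. The candidate solution is easily read off from the Hamilton--Jacobi--Bellman (HJB) equation. Proving its optimality takes more care when the utility is unbounded below. For the infinite-horizon consumption problem, direct arguments were given by Herdegen et al.\ \cite{hhj} and Biffis et al.\ \cite{biffis}.

To model reinforcement learning in continuous time, Wang et al.\ \cite{wzz} replaced the control by a probability density and rewarded its entropy. This formulation was applied to the mean--variance criterion by Wang and Zhou \cite{wz} and to logarithmic utility by Jiang et al.\ \cite{jsw}. Dai et al.\ \cite{dai23,dai26} studied randomized policies for power utility. Donnelly and Jaimungal \cite{dj} and Bo et al.\ \cite{bo} used the entropy of Tsallis \cite{tsallis} in place of Shannon's and obtained non-Gaussian policies.

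Chen and Gu \cite{cg} combined the utility $w^p/p$ with Tsallis entropy of index $\beta\in\{1,3\}$ and the temperature $\gamma w^p$. Their main result (Theorems 3.1 and 3.2 there, together with Proposition 3.3) says that the value equals $f(t)w^p/p$ as long as the solution $f$ of a certain ODE remains positive. It identifies the optimal policy, and it shows that the value is infinite on longer horizons. They derive an HJB equation, maximize in it by a first variation with two multipliers, and reduce it to an ODE separately for the two indices. For $\beta=1$, they distinguish six shapes of the right-hand side of the ODE and go through eleven subcases for $0<p<1$ alone. Ill-posedness is deduced from the dynamic programming principle. The verification step is written out for $0<p<1$, where Fatou's lemma applies.

The closest later work that we know is by Li et al.\ \cite{lyyz}. They treat Shannon entropy and Markov policies in a model with consumption and a no-shorting constraint, and verify the solution of the HJB equation through an entropy-gap identity. Their admissible policies satisfy an additional condition that makes the stochastic integral in the verification a martingale. The verification theorem of Hu et al.\ \cite{hllz} has a hypothesis of the same kind.

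Our contribution is a short and complete proof of the result of \cite{cg}, for the original class of policies. The idea is to take expectations before optimizing. The moment $\E[W_s^p]$ satisfies an equation in which neither the entropy nor a candidate value function appears, and all the stochastic analysis goes into this equation. Multiplying it by $f$ gives one identity for the reward of an arbitrary policy. Optimality, uniqueness and ill-posedness are all read from that identity, so the HJB equation and the dynamic programming principle drop out. The maximization over densities is done pointwise, and a dilation takes care of the normalizing multiplier, which confined \cite{cg} to two indices. The case analysis of the ODE is replaced by two facts about its right-hand side: its sign near zero and its linear growth at infinity.

Several ingredients have precedents. The maximizing densities are the generalized Gaussians of the moment--entropy inequality (see Lutwak et al.\ \cite{lyz}), and they appear as policies in \cite{dj,bo}. Writing the loss of a policy as an accumulated local gap is the idea of the performance difference lemma of Kakade and Langford \cite{kl}, and of the entropy-gap argument in \cite{lyyz}. Controlling negative powers of wealth by a supermartingale and Jensen's inequality is a known device; see, for example, Larsen and Yu \cite{ly}. We prove what we use, assuming only textbook stochastic calculus and local existence and uniqueness for ODEs.

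Section \ref{sec:model} describes the model and proves the moment equation. Section \ref{sec:optimal} solves the problem for every $\beta\geq1$ and then recovers the formulas of \cite{cg} for $\beta=1$ and $\beta=3$. Section \ref{sec:conclusion} concludes. Two proofs are placed in the Appendix.

\section{Problem Formulation}\label{sec:model}

\subsection{Model Setup}

We work in the setting of \cite{cg}. Fix a horizon $T>0$, an interest rate $r\in\R$, and a stock with drift $\mu\in\R$ and volatility $\sigma>0$. Let $B$ be a Brownian motion on a filtered probability space $(\Omega,\cF,\{\cF_s\},\mathbb P)$ satisfying the usual conditions. At time $s$ the investor draws the fraction of wealth held in the stock from a density $\pol_s$. (Boldface distinguishes policies from the number $\pi$.) Starting from $W_t=w>0$ at a time $t\in[0,T]$, her exploratory wealth follows
\begin{equation}\label{eq:wealth}
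\frac{dW_s}{W_s}=\Big[r+(\mu-r)\int_\R u\,\pol_s(u)\,du\Big]ds+\sigma\Big(\int_\R u^2\pol_s(u)\,du\Big)^{1/2}dB_s .
\end{equation}
Fix $p<1$ with $p\neq0$, $\gamma>0$ and $\beta\geq1$. The Tsallis entropy of a density $\phi$ is
\[
\cH(\phi)=\int_\R H_\beta(\phi(u))\,du,\qquad
H_\beta(z)=\begin{dcases}-z\log z,&\beta=1,\\ \frac{z-z^\beta}{\beta-1},&\beta>1.\end{dcases}
\]
The function $H_\beta$ is strictly concave on $[0,\infty)$.

\begin{definition}\label{def:adm}
A family $\pol=\{\pol_s\}_{t\leq s\leq T}$ of random probability densities on $\R$ is admissible, written $\pol\in\Pi(t,w)$, if
\begin{enumerate}
\item $\int_\Lambda\pol_s(u)\,du$ is progressively measurable for each Borel set $\Lambda$, and
$\E\int_t^T\!\int_\R u^2\pol_s(u)\,du\,ds<\infty$;
\item $\E\big[W_T^p+\int_t^TW_s^p\int_\R|H_\beta(\pol_s(u))|\,du\,ds\big]<\infty$.
\end{enumerate}
\end{definition}

The definition in \cite{cg} also asks that \eqref{eq:wealth} have a unique strong solution. This follows from condition 1, because the equation is linear. The solution is a stochastic exponential, so it is continuous and strictly positive. The reward and the value function are
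\begin{equation}\label{eq:problem}
J(t,w;\pol)=\E\Big[\frac{W_T^p}{p}+\gamma\int_t^TW_s^p\,\cH(\pol_s)\,ds\Big],\qquad
V(t,w)=\sup_{\pol\in\Pi(t,w)}J(t,w;\pol).
\end{equation}
The problem is called well-posed at $(t,w)$ if $V(t,w)$ is finite.

\subsection{How Does the $p$-th Moment Evolve?}

Wealth enters \eqref{eq:problem} only through $W^p$, and it does so linearly. We therefore begin with the mean of this process. Put
\[
k=\frac{\sigma^2(1-p)}{2},\qquad \theta=\frac{\mu-r}{\sigma^2(1-p)},\qquad \rho=r+k\theta^2,\qquad Q(\phi)=\int_\R(u-\theta)^2\phi(u)\,du .
\]
Here $\theta$ is Merton's fraction and $Q(\phi)$ is the mean square distance from it.

\begin{proposition}\label{prop:moment}
Let $\pol\in\Pi(t,w)$ and $x(s)=\E[W_s^p]$. Then $\E\int_t^TW_s^p\,Q(\pol_s)\,ds<\infty$, the function $x$ is absolutely continuous on $[t,T]$, and
\begin{equation}\label{eq:moment}
x'(s)=p\,\E\big[W_s^p\big(\rho-kQ(\pol_s)\big)\big]\quad\text{for a.e. }s .
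\end{equation}
\end{proposition}

\begin{proof}
For $q<1$, It\^o's formula gives
\begin{equation}\label{eq:ito}
dW_s^q=qW_s^q\int_\R\Big[r+(\mu-r)u-\frac{\sigma^2(1-q)}{2}u^2\Big]\pol_s(u)\,du\,ds+dM^{(q)}_s ,
\end{equation}
where $M^{(q)}$ is a continuous local martingale. The bracket is bounded above in $u$.

First fix $q$ with $\max\{p,0\}<q<1$. For a large constant $c>0$, the process $e^{-cs}W_s^q$ is a positive local supermartingale, hence a supermartingale. With $C=e^{cT}$, every stopping time $\nu$ with values in $[t,T]$ therefore satisfies
\[
\E[W_\nu^q]\leq Cw^q,\qquad \E[W_T^q\mid\cF_\nu]\leq CW_\nu^q .
\]
If $p>0$, the first inequality bounds $W_\nu^p$ in $L^{q/p}$. If $p<0$, the map $z\mapsto z^{p/q}$ is decreasing and convex, so the second inequality and Jensen's inequality give $W_\nu^p\leq C^{-p/q}\,\E[W_T^p\mid\cF_\nu]$, where $W_T^p$ is integrable by admissibility. In both cases the family $\{W_\nu^p\}_\nu$ is uniformly integrable. In particular, $x$ is bounded.

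Now take $q=p$, for which the bracket in \eqref{eq:ito} equals $\rho-k(u-\theta)^2$. If $\{\nu_n\}$ localizes $M^{(p)}$, then
\[
pk\,\E\int_t^{s\wedge\nu_n}W_v^p\,Q(\pol_v)\,dv=w^p-\E[W^p_{s\wedge\nu_n}]+p\rho\,\E\int_t^{s\wedge\nu_n}W_v^p\,dv .
\]
The right-hand side tends to the finite limit $w^p-x(s)+p\rho\int_t^sx(v)\,dv$. Monotone convergence on the left gives the asserted integrability and the integrated form of \eqref{eq:moment}.
\end{proof}

\begin{remark}\label{rem:det}
Let $\pol$ be deterministic and measurable, with $\int_t^TQ(\pol_s)\,ds<\infty$ and $\sup_s\int_\R|H_\beta(\pol_s(u))|\,du<\infty$. Then $\log W_s$ is Gaussian with bounded mean and variance, so $\pol$ is admissible. For such a policy \eqref{eq:moment} reads $x'(s)=p(\rho-kQ(\pol_s))\,x(s)$. All the policies constructed below are of this kind.
\end{remark}

\section{Optimal Strategy}\label{sec:optimal}

By \eqref{eq:problem} and \eqref{eq:moment}, a density $\phi$ contributes $\rho-kQ(\phi)$ to the growth of utility and $\gamma\cH(\phi)$ to the running reward, both per unit of $W^p$. Giving the first a weight $y>0$ leads to
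\[
L(y,\phi)=y\big(\rho-kQ(\phi)\big)+\gamma\cH(\phi).
\]
We consider $L(y,\cdot)$ on the set $\mathcal D$ of densities with $Q(\phi)<\infty$ and $\int_\R|H_\beta(\phi(u))|\,du<\infty$, identified when they agree a.e. An admissible policy lies in $\mathcal D$ for $ds\otimes d\mathbb P$-almost every $(s,\omega)$. Define $\phi_y\in\mathcal D$ by
\begin{equation}\label{eq:phi}
\phi_y(u)=\begin{dcases}
\sqrt{\frac{ky}{\pi\gamma}}\,\exp\Big\{-\frac{ky}{\gamma}(u-\theta)^2\Big\},&\beta=1,\\
\Big[\frac{(\beta-1)ky}{\beta\gamma}\big(R_y^2-(u-\theta)^2\big)_+\Big]^{\frac1{\beta-1}},&\beta>1,
\end{dcases}
\end{equation}
where $R_y>0$ is the radius that gives total mass one. It exists and is unique, since the mass is a positive multiple of $R_y^{(\beta+1)/(\beta-1)}$.

\begin{lemma}\label{lem:static}
For each $y>0$, the density $\phi_y$ is the only maximizer of $L(y,\cdot)$ on $\mathcal D$. The maximum is
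\begin{equation}\label{eq:G}
G(y)=\begin{dcases}
\rho y+\frac\gamma2\log\frac{\pi\gamma}{ky},&\beta=1,\\
\rho y+\frac{\gamma}{\beta-1}-Ky^{\frac{\beta-1}{\beta+1}},&\beta>1,
\end{dcases}
\end{equation}
where $K=kQ(\phi_1)+\frac{\gamma}{\beta-1}\int_\R\phi_1(u)^\beta du$.
\end{lemma}

\begin{proof}
Substituting \eqref{eq:phi} into $H_\beta'$ shows that, for some $c$ independent of $u$,
\[
\gamma H_\beta'(\phi_y(u))\leq c+ky(u-\theta)^2,\quad\text{with equality if }\phi_y(u)>0 .
\]
Hence $\phi_y(u)$ is the only maximizer over $z\geq0$ of the strictly concave function $\gamma H_\beta(z)-[c+ky(u-\theta)^2]z$. Evaluating this function at $z=\phi(u)$ and integrating in $u$ gives $L(y,\phi)-\rho y-c$. This proves the first claim.

For $\beta=1$ we have $Q(\phi_y)=\gamma/(2ky)$ and $\cH(\phi_y)=\frac12\log\frac{\pi e\gamma}{ky}$, which gives \eqref{eq:G}. For $\beta>1$ we have $\phi_y(\theta+v)=\ell\phi_1(\theta+\ell v)$ with $\ell=y^{1/(\beta+1)}$, because the right-hand side has the form \eqref{eq:phi} and has mass one. Thus $yQ(\phi_y)$ and $\int_\R\phi_y^\beta\,du$ are $\ell^{\beta-1}$ times their values at $y=1$, and \eqref{eq:G} follows.
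\end{proof}

We let the weight vary in time according to
\begin{equation}\label{eq:ode}
f'(s)=-p\,G(f(s)),\qquad f(T)=1 .
\end{equation}
Since $G$ is smooth on $(0,\infty)$, this equation has a unique positive solution on a maximal interval $(\tau,T]$ to the left of $T$. Write $\tau=T-\delta$. The \emph{critical horizon} $\delta\in(0,\infty]$ does not depend on $T$.

\begin{proposition}\label{prop:ode}
We have $\delta<\infty$ if and only if $p<0$ and $G>0$ on $(0,1]$. In that case
\[
\lim_{s\downarrow\tau}f(s)=0\qquad\text{and}\qquad\delta=\int_0^1\frac{dy}{|p|\,G(y)} .
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:ode}.
\end{proof}

We can now compute the reward of an arbitrary $\pol\in\Pi(t,w)$. For $s\in[t,T]$ with $s>\tau$, put
\[
\hat\pol_s=\phi_{f(s)},\qquad D_s=G(f(s))-L(f(s),\pol_s).
\]
By Lemma \ref{lem:static}, $D_s\geq0$, with equality exactly when $\pol_s=\hat\pol_s$. By \eqref{eq:moment}, \eqref{eq:ode} and the product rule,
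\[
\frac{d}{ds}\,\frac{f(s)x(s)}{p}+\gamma\,\E[W_s^p\,\cH(\pol_s)]=-\E[W_s^pD_s]\quad\text{for a.e. }s .
\]
Let $t_1\in[t,T]$ with $t_1>\tau$. On $[t_1,T]$ the function $f$ is $C^1$, so every term above is integrable by Proposition \ref{prop:moment} and Definition \ref{def:adm}. Integrating and using $f(T)=1$, we obtain
\begin{equation}\label{eq:key}
J(t,w;\pol)=\gamma\,\E\int_t^{t_1}W_s^p\,\cH(\pol_s)\,ds+\frac{f(t_1)\,x(t_1)}{p}-\E\int_{t_1}^TW_s^pD_s\,ds .
\end{equation}
The next two statements make up the main result. They hold for all parameters of Section \ref{sec:model}, and both follow from \eqref{eq:key}.

\begin{proposition}[Well-posedness]\label{prop:well}
Let $t\in[0,T]$ and $w>0$.
\begin{enumerate}
\item If $t>\tau$, then $V(t,w)$ is finite. This covers every $t\in[0,T]$ when $\delta>T$, and in particular when $0<p<1$.
\item If $t=\tau$, then $V(t,w)=0$.
\item If $t<\tau$, then $V(t,w)=+\infty$.
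\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:well}.
\end{proof}

\begin{theorem}[Verification Theorem]\label{thm:main}
Let $t\in[0,T]$ with $t>\tau$, and let $w>0$. Then
\[
V(t,w)=f(t)\,\frac{w^p}{p},
\]
and $\hat\pol_s=\phi_{f(s)}$, $t\leq s\leq T$, is an optimal policy. Any optimal policy agrees with it $ds\otimes d\mathbb P$-almost everywhere. Its mean is Merton's fraction $\theta$.
\end{theorem}

\begin{proof}
Taking $t_1=t$ in \eqref{eq:key} gives
\begin{equation}\label{eq:gap}
J(t,w;\pol)=f(t)\frac{w^p}{p}-\E\int_t^TW_s^pD_s\,ds\leq f(t)\frac{w^p}{p},
\end{equation}
with equality if and only if $\pol=\hat\pol$ almost everywhere. On $[t,T]$ the function $f$ stays in a compact subset of $(0,\infty)$, so $\hat\pol$ is admissible by \eqref{eq:phi} and Remark \ref{rem:det}. Finally, each $\phi_y$ is symmetric about $\theta$.
\end{proof}

\begin{remark}
The same identity decides whether the value is attained at $t=\tau\geq0$. By \eqref{eq:boundary} below, only $\hat\pol$ can be optimal there, and it is optimal if it is admissible (set $\hat\pol_\tau=\phi_1$). The substitution $y=f(s)$ gives
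\[
\int_\tau^TQ(\hat\pol_s)\,ds=Q(\phi_1)\int_0^1\frac{y^{-2/(\beta+1)}}{|p|\,G(y)}\,dy .
\]
For $\beta=1$ this diverges, because $G(y)\sim\frac\gamma2\log(1/y)$ as $y\downarrow0$, so there is no optimal policy. For $\beta>1$ it converges, and $\int_\R|H_\beta(\phi_y)|\,du\leq(1+\int_\R\phi_1^\beta\,du)/(\beta-1)$ for $y\leq1$. Then $\hat\pol$ is admissible by Remark \ref{rem:det}, and hence optimal.
\end{remark}

It remains to write out the formulas for the two indices treated in \cite{cg}.

\subsection{The Case where $\beta=1$}

Since $2k=\sigma^2(1-p)$, equation \eqref{eq:ode} becomes
\[
f'(t)=-p\Big[r+\frac{(\mu-r)^2}{2\sigma^2(1-p)}\Big]f(t)+\frac{p\gamma}{2}\log\frac{\sigma^2(1-p)f(t)}{2\pi\gamma},\qquad f(T)=1,
\]
and the optimal policy is
\[
\hat\pol_t\sim\mathcal N\Big(\frac{\mu-r}{\sigma^2(1-p)},\ \frac{\gamma}{\sigma^2(1-p)f(t)}\Big).
\]
Thus Proposition \ref{prop:well} and Theorem \ref{thm:main} contain Proposition 3.3 and Theorem 3.1 of \cite{cg}.

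The criterion in Proposition \ref{prop:ode} is explicit here. The minimum of $G$ on $(0,1]$ is taken at $y=1$ if $2\rho\leq\gamma$, and at $y=\gamma/(2\rho)$ otherwise. Hence the critical horizon is finite exactly when
\[
p<0\qquad\text{and}\qquad k<\begin{cases}\pi\gamma\,e^{2\rho/\gamma},&2\rho\leq\gamma,\\ 2\pi e\rho,&2\rho>\gamma.\end{cases}
\]

\subsection{The Case where $\beta=3$}

Now $\phi_y$ is a semicircle density. The area of a half-disc gives $R_y^2=\frac2\pi\sqrt{3\gamma/(2ky)}$, and the variance is $Q(\phi_y)=R_y^2/4$. Writing $\phi_1^3=\phi_1^2\cdot\phi_1$, we find
\[
\int_\R\phi_1(u)^3du=\frac{2k}{3\gamma}\big(R_1^2-Q(\phi_1)\big)=\frac{kR_1^2}{2\gamma},\qquad
K=\frac{kR_1^2}{2}=\frac{\sqrt{3\gamma\sigma^2(1-p)}}{2\pi}.
\]
Equation \eqref{eq:ode} therefore reads
\[
\frac{f'(t)}{p}+\Big[r+\frac{(\mu-r)^2}{2\sigma^2(1-p)}\Big]f(t)-\frac{\sqrt{3\gamma\sigma^2(1-p)f(t)}}{2\pi}+\frac\gamma2=0,\qquad f(T)=1,
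\]
and the optimal policy is
\[
\hat\pol_t(u)=\sqrt{\frac{\sigma^2(1-p)f(t)}{3\gamma}}\,
\Bigg(\frac2\pi\sqrt{\frac{3\gamma}{\sigma^2(1-p)f(t)}}-(u-\theta)^2\Bigg)_+^{1/2}.
\]
This is Theorem 3.2 of \cite{cg}. By Proposition \ref{prop:ode}, the critical horizon is finite exactly when $p<0$ and the polynomial $\rho z^2-Kz+\gamma/2$ has no root in $(0,1]$.

\section{Conclusion}\label{sec:conclusion}

With the temperature $\gamma w^p$, both the reward and the drift of $W^p$ are linear in $W^p$. The moment equation and the product rule then give the reward of every admissible policy, and the results of Chen and Gu on well-posedness and optimality follow for all $\beta\geq1$ at once. The argument also explains the ill-posedness. Dispersion around Merton's fraction is charged at the rate $kf(s)$, and the value becomes infinite once the horizon extends past the time at which this charge vanishes.

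Chen and Gu ask for a unified treatment of well-posedness in exploratory control. Propositions \ref{prop:ode} and \ref{prop:well} provide one across the Tsallis indices in their model. A temperature that is not proportional to $w^p$ destroys the linearity used here, and our argument does not cover it.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:ode}}\label{app:ode}

By \eqref{eq:G}, we have $G(0+)\in(0,+\infty]$, and $G(y)/y$ is bounded on $[1,\infty)$. The function $y(s)=f(T-s)$ solves $y'=pG(y)$ with $y(0)=1$ on $[0,\delta)$. By uniqueness, either it is constant or $y'$ never vanishes.

Suppose $\delta<\infty$. Then $y$ tends monotonically to $0$ or to $+\infty$ as $s\uparrow\delta$. The linear growth of $G$ excludes $+\infty$. Hence $y$ decreases to $0$, and so $pG<0$ on $(0,1]$. Since $G(0+)>0$, this means that $p<0$ and $G>0$ on $(0,1]$. Separating variables gives the formula for $\delta$.

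Conversely, suppose that $p<0$ and $G>0$ on $(0,1]$. Since $G(0+)>0$, we have $pG\leq-\varepsilon$ on $(0,1]$ for some $\varepsilon>0$. Then $0<y(s)\leq1-\varepsilon s$ on $[0,\delta)$, so $\delta\leq1/\varepsilon$. \qed

\subsection{Proof of Proposition \ref{prop:well}}\label{app:well}

If $t>\tau$, then \eqref{eq:key} with $t_1=t$ bounds every reward by $f(t)w^p/p$. Admissible policies exist by Remark \ref{rem:det} and have finite rewards, so $V(t,w)$ is finite. When $0<p<1$, Proposition \ref{prop:ode} gives $\tau=-\infty$.

Now let $t\leq\tau$. By Proposition \ref{prop:ode}, $p<0$ and $f(t_1)\to0$ as $t_1\downarrow\tau$. For $n\geq1$, let $\psi_n$ be the uniform density on $[\theta-n,\theta+n]$. Then $Q(\psi_n)=n^2/3$, and $\cH(\psi_n)=2nH_\beta(1/(2n))$ is positive and increasing in $n$. Given $t_1\in(\tau,T)$, use $\psi_n$ on $[t,t_1)$ and $\hat\pol$ on $[t_1,T]$. By Remark \ref{rem:det}, this policy is admissible and
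\[
x(s)=w^p\exp\big\{p(\rho-kn^2/3)(s-t)\big\},\qquad t\leq s\leq t_1 .
\]
The last term of \eqref{eq:key} vanishes for this policy. Letting $t_1\downarrow\tau$ with $n$ fixed, we get
\[
V(t,w)\geq\gamma\,\cH(\psi_n)\,w^p\int_t^\tau\exp\big\{p(\rho-kn^2/3)(s-t)\big\}\,ds .
\]
If $t<\tau$, the right-hand side tends to $+\infty$ with $n$, because $p<0$. If $t=\tau$, the bound says $V(\tau,w)\geq0$. For an arbitrary $\pol\in\Pi(\tau,w)$, the function $x$ is bounded, so letting $t_1\downarrow\tau$ in \eqref{eq:key} gives
\begin{equation}\label{eq:boundary}
J(\tau,w;\pol)=-\E\int_\tau^TW_s^pD_s\,ds\leq0 .
\end{equation}
Hence $V(\tau,w)=0$. \qed

\end{document}
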